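\documentclass[12pt, oneside, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\om}{\varOmega}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathfrak{w}}
\newcommand{\y}{\mathfrak{v}}
\newcommand{\x}{\mathfrak{u}}
\newcommand{\z}{\mathfrak{z}}
\newcommand{\RT}{\mathcal{RT}_{\!0}}
\newcommand{\Lf}{\mathcal{L}^{\mathrm{fos}}}
\newcommand{\Ld}{\mathcal{L}^{\mathrm{dpg}}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\amin}{\alpha_{\min}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\title[Error floors for DPG loss functions]{Error floors and divergent risk minimizers for DPG loss functions on random checkerboards}
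\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cort\'es Castillo, Dahmen and Gopalakrishnan learn the parameter-to-solution map of a diffusion problem by minimizing an averaged least-squares or Discontinuous Petrov--Galerkin (DPG) loss over neural networks with finite element output. We determine how accurate such surrogates can be in the setting of their experiments: a unit source, a $k\times k$ checkerboard, and independent resistivities that are squares of normal variables. On quasi-uniform meshes of size $h$, and for fixed polynomial degree, the least mean-square flux error of any surrogate is asymptotic to $C_*/\log(1/h)$ if $k\ge3$ and to $C_*/\log^3(1/h)$ if $k=2$. We identify the constant $C_*$. The least expected value of their lowest order losses, with fixed DPG scaling $s\ge1$, is smaller by a factor of exact order $\log^4(1/h)$. Moreover, if $k\ge4$ and the mesh is fine enough, the exact minimizer of either expected loss has infinite mean-square error, and the error tends to infinity along every minimizing sequence.
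\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background and Motivation}
A surrogate for the solution map of a parametric partial differential equation is useful to the extent that its accuracy can be checked and, when necessary, improved. Variationally correct loss functions~\cite{BDO} are designed for the first task. At each parameter value, such a loss is equivalent to the squared error of the prediction. For the second task there are three evident means: a larger network, longer training, and a finer spatial discretization.

Cort\'es Castillo, Dahmen and Gopalakrishnan~\cite{CDG} carry out this program for stationary diffusion with a piecewise constant resistivity $\alpha$ of high contrast. Their networks return the coefficients of a finite element function. They prove variational correctness of a first-order system least-squares (FOSLS) loss and of an ultraweak DPG loss, and they introduce a scaling $s$ of the DPG test norm to reduce the dependence on $\alpha$. Their experiments use $2\times2$ and $4\times4$ checkerboards. In most of them the cell values are squares of normal variables, so that the contrast is deliberately left unbounded. We ask how far the three means above can improve the surrogates in this setting.

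\subsection{Fiber Losses vs.~Ideal Risk}
Training aims at the \emph{ideal risk}, which is the expectation of the loss over the parameters. On a compact set of positive parameters, the ideal risk is equivalent to the mean-square error, and its minimum decays like a power of the mesh size $h$. When the contrast is unbounded, each sample still has these properties, but with its own constants and its own exponent. What happens on average depends on whether the difficult samples are rare enough. We show that under the law used in~\cite{CDG} they are not.

\subsection{Related Works}
The singular exponent at a cross-point of a checkerboard can be arbitrarily small~\cite{Kellogg,Petzoldt}. Its value for four arbitrary phases is known~\cite{CO}, as is the concentration of current at a corner shared by two good conductors~\cite{Keller}. That finite elements can converge arbitrarily slowly for a suitably constructed rough coefficient was shown in~\cite{BO}. For random coefficients, algebraic rates in the mean are derived in~\cite{TSGU,BS}, under hypotheses that supply a positive rate independent of the sample. No such rate is available in our model. Reduced spaces with contrast-independent relative accuracy in $H^1$ are constructed in~\cite{CDDS}, and we use the stiff limit problems discussed there.

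The work~\cite{CDG} has since been extended to nonlinear problems~\cite{CDG2,CDG3}, and the scaled practical DPG method has been analyzed for advection~\cite{CG}. A reweighted FOSLS loss that is robust in a coefficient-dependent norm is given in~\cite{DSUTP}. The closest negative result is due to Li~\cite{Li}, who proves that local energy error estimators for conforming elements lose the fourth root of the contrast. His example compares conductors that do and do not reach the boundary and uses a logarithmic cutoff at the cross-point. Both devices also appear below. His theorem concerns the worst-case quality of estimators. Ours concern the expected accuracy of the approximations themselves. We know of no earlier determination of the mean-square rates found here, nor of a proof that the FOSLS or DPG solution can fail to have a second moment when the exact solution has one.

\subsection{Our Contribution}
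Consider the unit source on a $k\times k$ checkerboard with the parameter law of~\cite{CDG}. Meshes are aligned with the cells and, unless we say otherwise, quasi-uniform. The losses are the lowest order ones of~\cite{CDG}, with any fixed $s\ge1$ in the DPG case.

Our first result, Theorem~\ref{thm:floor}, gives the following rates as $h\to0$. The minima are taken over all measurable coefficient maps, so the lower bounds apply to every network architecture and every training method.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
 & least mean-square flux error & order of the least ideal risk\\ \hline
$k=2$ & $(C_*+o(1))\log^{-3}(1/h)$ & $\log^{-7}(1/h)$\\
$k\ge3$ & $(C_*+o(1))\log^{-1}(1/h)$ & $\log^{-5}(1/h)$
\end{tabular}
\end{center}
The constant $C_*$ is the same for every fixed polynomial degree. Grading the mesh does help, but only up to a barrier. For $k\ge3$, the least mean-square flux error with $N$ unknowns, over all shape-regular meshes and all degree distributions, has exact order $1/N$.

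Our second result, Theorem~\ref{thm:div}, shows that minimizing the risk can miss this floor entirely. If $k\ge4$ and $h$ is small enough, then the FOSLS and DPG finite element solutions have infinite mean-square flux error. Any sequence of surrogates whose ideal risks approach the minimum has errors tending to infinity, although the zero surrogate has finite error. The proof continues a linear optimality condition to negative resistivities, where an explicit resonance contradicts it.

We also observe that the two-parameter loss proposed in~\cite{CDG} is minimized by the zero prediction, so that one assertion of \cite[Theorem~6.1]{CDG} needs correction (Remark~\ref{rem:two}).

Our results do not conflict with variational correctness at a fixed parameter. They are asymptotic, and we make no claim about the particular meshes and finite samples reported in~\cite{CDG}. The divergence theorem is not proved for $k=2,3$, for parameter-dependent $s$, or for reweighted losses.

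\subsection{Layout of the Paper}
Section~\ref{sec:model} fixes the model and compares the losses. Section~\ref{sec:cross} describes the flux near a cross-point with constants independent of $\alpha$. The floors for the error and the risk are derived in Section~\ref{sec:floor}, and the divergence theorem is proved in Section~\ref{sec:div}.

\section{A random checkerboard model}\label{sec:model}

\subsection{The model problem}
Let $k\ge2$ and divide $\om=(0,1)^2$ into $k^2$ congruent open squares $\om_i$, the \emph{cells}. Their interior vertices are the \emph{cross-points}. A cell is \emph{grounded} if one of its sides lies on $\partial\om$, and \emph{floating} otherwise. Let $\alpha=\alpha_i>0$ on $\om_i$, with extreme values $\amin$ and $\amax$, and put $a=1/\alpha$. The exact solution $(q,u)\in H(\dive)\times H^1_0$ satisfies
\begin{equation}\label{eq:pde}
A_\alpha(q,u):=(\alpha q+\nabla u,\ \dive q)=F:=(0,1).
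\end{equation}
The law $\mu$ of $\alpha$ is the one in \cite[\S5.1]{CDG}:
\[
\alpha_i=t_i^2,\qquad t_i\ \text{independent and normal with mean }\sqrt{\bar\alpha_i}\text{ and variance }\sigma^2>0.
\]
The density $g_i$ of $t_i$ is bounded, continuous and positive. We write $\E$ for expectation, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L_2$ norm and inner product, over $\om$ unless a subscript indicates another set.

Meshes are conforming triangulations aligned with the cells. Except in Theorem~\ref{thm:floor}(\ref{it:graded}), they belong to a shape-regular quasi-uniform family, and $h$ is the largest element diameter. Note that $h\le1$. Generic constants $C,c>0$ never depend on $\alpha$ or $h$.

\subsection{Surrogates and loss functions}
Let $\cl P_p$ denote the discontinuous piecewise polynomials of degree at most $p$, and let $\varPi_0$ be the projection onto piecewise constants. Let $\RT\subset H(\dive)$ and $\cl U_1\subset H_0^1$ be the lowest order Raviart--Thomas and Lagrange spaces.

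A FOSLS trial function is a pair $\tilde\w=(\tilde q,\tilde u)\in\RT\times\cl U_1$, and
\[
\Lf(\tilde\w)=\|F-A_\alpha\tilde\w\|^2 .
\]
A DPG trial function consists of interior variables $\w_0=(q_0,u_0)\in\cl P_0^2\times\cl P_0$ and of interface variables. The latter are the traces of a unique $\tilde\w\in\RT\times\cl U_1$, so we write $\w=(\w_0,\tilde\w)$. The test space is $\cl Y_h=\cl P_2^2\times\cl P_3$. For $\y=(\tau,\nu)\in\cl Y_h$, put $A_\alpha^*\y=(\alpha\tau-\nabla\nu,-\dive\tau)$ elementwise. After integration by parts on each element, the residual and the scaled loss of~\cite{CDG} read
\begin{equation}\label{eq:dpg}
\cl R(\y)=(F-A_\alpha\tilde\w,\y)+(\tilde\w-\w_0,A_\alpha^*\y),\qquad
\Ld_s(\w)=\sup_{0\ne\y\in\cl Y_h}\frac{\cl R(\y)^2}{\|A_\alpha^*\y\|^2+s^{-2}\|\y\|^2}.
\end{equation}
Throughout, $s\ge1$ is fixed. The unscaled DPG loss is the case $s=1$.

Both losses have the form
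\begin{equation}\label{eq:abstract}
\cl L_\alpha(\w)=\|\ell-\cl B_\alpha\w\|_{\alpha,*}^2 .
\end{equation}
Here $\ell=(F,\cdot)$, the map $\cl B_\alpha$ is linear, and $\|\cdot\|_{\alpha,*}$ is a Hilbert norm on $\cl Y_h'$. For FOSLS it is dual to the $L_2$ norm. These objects are defined and continuous for all $\alpha\ge0$, zero values included.

A \emph{surrogate} is a measurable map $\alpha\mapsto\w(\alpha)$ into the trial space. Its ideal risk is $\LL(\w)=\E\,\cl L_\alpha(\w(\alpha))$.

\subsection{Comparison of the losses}
The close relation between DPG and least-squares methods is known; see~\cite{Storn}. We need a version that allows $\alpha$ to vanish.

\begin{lemma}\label{lem:loss}
Let $\alpha\ge0$, and let $\w=(\w_0,\tilde\w)$ be as above.
\begin{enumerate}
\item\label{it:up} $\Ld_s(\w)\le s^2\Lf(\tilde\w)+\|\tilde\w-\w_0\|^2$. Also, $\|\tilde\w-\varPi_0\tilde\w\|\le h(\|\dive\tilde q\|+\|\nabla\tilde u\|)$.
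\item\label{it:low} If $\amax h\le1$, then $\Lf(\tilde\w)\le3s^{-2}\Ld_s(\w)+\amax^2h^2$.
\item\label{it:flux} $\|\varPi_0\tilde q-q_0\|^2\le2\Ld_s(\w)$.
\item\label{it:ker} The kernel of $\cl B_\alpha$ is given by $\dive\tilde q=0$, $\alpha\tilde q=0$, $\tilde u=0$ and, for DPG, $\w_0=\tilde\w$.
\item\label{it:stab} If $\alpha>0$, then $\amin^2\|q-\tilde q\|^2\le\max(1,\amin\amax)\,\Lf(\tilde\w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_K$ be the centroid of an element $K$. On $K$,
\begin{equation}\label{eq:rt}
\tilde q-\varPi_0\tilde q=\tfrac12(\dive\tilde q)(x-x_K),\qquad \tilde u-\varPi_0\tilde u=\nabla\tilde u\cdot(x-x_K).
\end{equation}
Item~(\ref{it:up}) follows from this and from the Cauchy--Schwarz inequality in~\eqref{eq:dpg}.

For~(\ref{it:low}), put $e=(\tau,\nu_0)=\varPi_0(F-A_\alpha\tilde\w)$ and $\y=(\tau,\nu_0+\alpha\tau\cdot(x-x_K))$. Then $A_\alpha^*\y=0$, $\cl R(\y)=\|e\|^2$ and $\|\y\|^2\le2\|e\|^2$. Hence $\|e\|^2\le2s^{-2}\Ld_s(\w)$. By~\eqref{eq:rt}, $\Lf(\tilde\w)\le\|e\|^2+\frac12\amax^2h^2(1+\|e\|^2)$, and the claim follows.

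For~(\ref{it:flux}), put $v=\varPi_0\tilde q-q_0$ and $\y=(0,-v\cdot(x-x_K))$. Then $\cl R(\y)=\|v\|^2$, and the denominator in~\eqref{eq:dpg} is at most $2\|v\|^2$.

For~(\ref{it:ker}), replace $F$ by zero and suppose $\cl R=0$. The first test function above gives $\varPi_0A_\alpha\tilde\w=0$, so $A_\alpha\tilde\w=0$ by~\eqref{eq:rt}. For FOSLS this holds by definition. Then $(\alpha\tilde q,\tilde q)=-(\nabla\tilde u,\tilde q)=0$, whence $\alpha\tilde q=0$ and $\tilde u=0$. The second test function gives $q_0=\tilde q$, and $\y=(x-x_K,0)$ on $K$ gives $u_0=0$. The converse is clear.

For~(\ref{it:stab}), put $v=\tilde q-q$, $w=\tilde u-u$ and $(e_1,e_2)=A_\alpha(v,w)$. Then
\[
\|\alpha^{-1/2}e_1\|^2=\|\alpha^{1/2}v\|^2+\|\alpha^{-1/2}\nabla w\|^2-2(e_2,w).
\]
Since $\|w\|\le\|\nabla w\|$, we have $2(e_2,w)\le\amax\|e_2\|^2+\|\alpha^{-1/2}\nabla w\|^2$. Therefore $\amin\|v\|^2\le\amin^{-1}\|e_1\|^2+\amax\|e_2\|^2$.
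\end{proof}

By item~(\ref{it:ker}), for $\alpha>0$ each loss is a strictly convex quadratic function. Its minimizer $\x_h(\alpha)$ is the FOSLS or DPG finite element solution, and it depends continuously on $\alpha$. The least ideal risk is thus
\[
\LL_h^*:=\E\,\cl L_\alpha(\x_h(\alpha))\le\LL(0)\le s^2 .
\]

\begin{remark}\label{rem:two}
For $s_1<s_2$, the functional
\[
\Ld_{s_1,s_2}=\frac{s_2^2\Ld_{s_1}-s_1^2\Ld_{s_2}}{s_2^2-s_1^2}
\]
is proposed in~\cite{CDG} as a certificate for the $L_2$ error. It is nonnegative, since $\Ld_s/s^2$ is nonincreasing in $s$. However, $F\in\cl Y_h$ and $A_\alpha^*F=0$. Thus~\eqref{eq:dpg} gives $\Ld_s(0)=s^2$, and so
\[
\Ld_{s_1,s_2}(0)=0\qquad\text{for all }\alpha,\ h,\ s_1,\ s_2 .
\]
The same holds with the undiscretized test space. The upper bound for the squared error in item~(4) of \cite[Theorem~6.1]{CDG} is at least $\|(q,u)\|^2$ at $\w=0$. It therefore cannot converge to the two-parameter loss, as item~(5) of that theorem asserts. The constants there tend to zero, but they multiply losses of size $s^2$. We do not consider this functional further.
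\end{remark}

\section{The flux near a cross-point}\label{sec:cross}

This section is deterministic, and its generic constants depend only on $k$. Put $R=1/(4k)$. At a cross-point $z$ we use polar coordinates $(r,\theta)$ and discs $B_\rho=B_\rho(z)$. We number the four adjacent cells $\om_1,\dots,\om_4$ cyclically. Derivatives are taken cell by cell, and $\curl\psi=(\partial_2\psi,-\partial_1\psi)$.

\subsection{Bounds away from the cross-points}
The first step of the next proof is the truncation method of Boccardo and Gallou\"et~\cite{BG}, applied on a single cell.

\begin{lemma}\label{lem:L1}
For all $\alpha>0$ we have $\|q\|_{L_1(\om)}\le C$. Moreover, $\|q\|_{W^{1,4}}\le C$ on the part of each cell at distance more than $R/4$ from the cross-points.
\end{lemma}

\begin{proof}
Let $v_i=a_iu$, and let $m$ be its mean over $\om_i$. Let $\Gamma'(x)=(1+|x|)^{-3/2}$ and $\Gamma(0)=0$, so that $|\Gamma|\le2$. Test $-\dive(a\nabla u)=1$ with $\Gamma(a_iu-m)-\Gamma(-m)\in H^1_0(\om)$. Dropping the nonnegative contributions of the other cells gives
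\[
\int_{\om_i}|\nabla v_i|^2(1+|v_i-m|)^{-3/2}\le4 .
\]
By the Cauchy--Schwarz and Sobolev--Poincar\'e inequalities on $\om_i$,
\[
\|\nabla v_i\|_{L_1}\le2\,\big\|1+|v_i-m|\big\|_{L_{3/2}}^{3/4}\le C(1+\|\nabla v_i\|_{L_1})^{3/4}.
\]
As $q=-\nabla v_i$ on $\om_i$, the first claim follows.

Suppose $\om_i$ and $\om_j$ share a side, and let $v_j^*$ be the mirror image of $v_j$ in $\om_i$. On that side, $v_i+v_j^*$ has zero normal derivative and $(\alpha_iv_i-\alpha_jv_j^*)/(\alpha_i+\alpha_j)$ vanishes. Both functions vanish on $\partial\om$. They determine $v_i$ and $v_j^*$, and conversely, through coefficients of modulus at most one. Even and odd reflections therefore reduce the second claim, near any point other than a cross-point, to the interior estimate $\|\nabla w\|_{W^{1,4}(B')}\le C(\|\Delta w\|_{L_4(B)}+\|\nabla w\|_{L_1(B)})$ for discs $B'\Subset B$. Here $|\Delta w|\le2$.
\end{proof}

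\subsection{A splitting with uniform constants}
Define $\lambda=\lambda_z\in(0,1]$ (cf.~\cite{CO}) by
\begin{equation}\label{eq:lambda}
\cos^2\frac{\pi\lambda}2=\frac{(\alpha_2\alpha_4-\alpha_1\alpha_3)^2}{(\alpha_1+\alpha_2)(\alpha_2+\alpha_3)(\alpha_3+\alpha_4)(\alpha_4+\alpha_1)} .
\end{equation}
Expanding the denominator shows that this is equivalent to
\begin{equation}\label{eq:tan}
\tan^2\frac{\pi\lambda}2=\frac{(\alpha_1+\alpha_2+\alpha_3+\alpha_4)\,[\alpha_2\alpha_4(\alpha_1+\alpha_3)+\alpha_1\alpha_3(\alpha_2+\alpha_4)]}{(\alpha_2\alpha_4-\alpha_1\alpha_3)^2}.
\end{equation}
A \emph{normalized mode} is a pair of continuous $2\pi$-periodic functions with
\begin{equation}\label{eq:mode}
\Theta'=\lambda\alpha\Psi,\qquad\Psi'=-\lambda a\Theta,\qquad\int_0^{2\pi}(\Psi'^2+\lambda^2\Psi^2)\,d\theta=1 .
\end{equation}
It satisfies $\alpha\curl(r^\lambda\Psi)+\nabla(r^\lambda\Theta)=0$. The integrand in~\eqref{eq:mode} is constant on each quadrant. Also, $\Theta$ and $\Psi$ have zeros, because $a\Theta$ and $\alpha\Psi$ have mean zero. It follows that
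\begin{equation}\label{eq:modebounds}
|\Psi'|\le1,\qquad|\Psi|\le\tfrac12\|\Psi'\|_{L_1}\le\pi,\qquad\|\Psi'\|_{L_1}\ge c,\qquad|\Theta|+|\Theta'|\le C\lambda\amax .
\end{equation}

For a fixed $\alpha$, a splitting of the following kind is classical~\cite{Kellogg}. To take expectations we need bounds that hold for all $\alpha$.

\begin{proposition}\label{prop:split}
For every $\alpha>0$ and every cross-point $z$, there are continuous functions $u_z,\psi_z\in H^1(B_R)$ that vanish at $z$, satisfy $\alpha\curl\psi_z+\nabla u_z=0$, and have the following properties.
\begin{enumerate}
\item\label{it:reg} On each quadrant of $B_R$, the norm of $a(u-u(z)-u_z)$ in $H^2\cap W^{1,\infty}$ is at most $C$.
\item\label{it:mild} If $\lambda>1/2$, then $|\nabla^l\psi_z|+a|\nabla^lu_z|\le Cr^{1/4-l}$ for $0\le l\le3$.
\item\label{it:sing} If $\lambda\le1/2$, then $u_z=I_zr^\lambda\Theta$ and $\psi_z=I_zr^\lambda\Psi$, where $|I_z|\le C$ and $(\Theta,\Psi)$ is a normalized mode.
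\end{enumerate}
\end{proposition}

We set $I_z=0$ if $\lambda_z>1/2$. Terms with a factor $I_z=0$ are understood to be absent.

\begin{proof}
Take $z$ as the origin.

\emph{Removal of the source.} Let $d=\operatorname{sgn}(x_1x_2)$, with values $d_i$ on the quadrants, and let $\gamma=\sum d_i\alpha_i/\sum\alpha_i$. The four numbers $\alpha_i(1-\gamma d_i)$ are nonnegative, and their sums over the two diagonals agree. Hence $\alpha(1-\gamma d)=X+Y$, where $X$ depends only on $\operatorname{sgn}x_1$ and $Y$ only on $\operatorname{sgn}x_2$. Normalizing by $\min X=0$, we get $0\le X,Y\le2\alpha$. Let $P\in W^{2,4}\cap H^1_0$ solve $-\Delta P=d$ on the unit disc. By symmetry, $P$ vanishes on the axes. Therefore
\[
u_p=-\tfrac12(Xx_1^2+Yx_2^2)+\gamma\alpha P
\]
belongs to $H^1$ and solves $-\dive(a\nabla u_p)=1$. Moreover, $u_p(0)=0$, and $au_p$ has norm at most $C$ in $W^{2,4}$ on each quadrant.

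Separation of variables in $B_{3R}$ now gives
\begin{equation}\label{eq:series}
u-u_p=u(0)+\sum_jc_jr^{\lambda_j}\Theta_j(\theta),
\end{equation}
where $\lambda_j>0$ and $\Theta_j$ are the periodic solutions of $-(a\Theta_j')'=\lambda_j^2a\Theta_j$. For fixed $\alpha$ the series converges geometrically on $\bar B_{2R}$.

\emph{The exponents.} Fold the four quadrants onto the first by reflections in the axes. Then $a\Theta_j$ becomes a function $V_j:[0,\pi/2]\to\R^4$. It is a combination of $\cos\lambda_j\theta$ and $\sin\lambda_j\theta$, and so it extends to all $\theta\in\R$. As in Lemma~\ref{lem:L1}, the transmission conditions say that certain combinations of its components are even or odd about the endpoints. Explicitly,
\[
V_j(-\theta)=S_0V_j(\theta),\qquad V_j(\pi-\theta)=S_1V_j(\theta),\qquad
(Sv)_i=\frac{(\alpha_{i'}-\alpha_i)v_i+2\alpha_{i'}v_{i'}}{\alpha_i+\alpha_{i'}} .
\]
The pairs $\{i,i'\}$ are $\{1,4\},\{2,3\}$ for $S=S_0$ and $\{1,2\},\{3,4\}$ for $S=S_1$. Thus $V_j(\theta+\pi)=TV_j(\theta)$ with $T=S_1S_0$.

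Both $S_0$ and $S_1$ are involutions of determinant one, with entries of modulus at most two. Both fix $(a_1,a_2,a_3,a_4)$ and reverse $(1,-1,1,-1)$. Only their diagonal entries contribute to the trace of $T$, and
\[
\operatorname{tr}T=\Big(\frac{\alpha_2-\alpha_1}{\alpha_1+\alpha_2}+\frac{\alpha_4-\alpha_3}{\alpha_3+\alpha_4}\Big)\Big(\frac{\alpha_4-\alpha_1}{\alpha_1+\alpha_4}+\frac{\alpha_2-\alpha_3}{\alpha_2+\alpha_3}\Big)=4\cos^2\frac{\pi\lambda}2 .
\]
So the eigenvalues of $T$ are $1,1,e^{\pm i\pi\lambda}$. Since $e^{i\pi\lambda_j}$ must be one of them,
\begin{equation}\label{eq:spectrum}
\lambda_j\in\{\lambda,2-\lambda\}\cup[2,\infty).
\end{equation}
The Schur triangular forms of $T$ and $T^{-1}$ have unimodular diagonals and bounded entries. Hence $|T^n|\le C(1+|n|)^3$ for all $n\in\mathbb Z$.

\emph{Separation of frequencies.} Let $H(\theta)=\sum_j\lambda_jc_j(2R)^{\lambda_j}V_j(\theta)$, which converges absolutely and uniformly on $\R$. On $[0,\pi/2]$ it is the folded value of $ar\partial_r(u-u_p)$ at $r=2R$, which Lemma~\ref{lem:L1} bounds by $C$. The reflection identities then give $|H(\theta)|\le C(1+|\theta|)^3$ on $\R$. Apply to $H$ a Fourier multiplier with Schwartz symbol $m(\xi)$, that is, convolve it with $\check m$. On $[0,\pi/2]$ the result is bounded by
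\begin{equation}\label{eq:mult}
C\int_\R|\check m(x)|(1+|x|)^3\,dx\le C\|m\|_{H^4(\R)} .
\end{equation}
Let $\eta$ be a fixed smooth even function that vanishes for $|\xi|\le\xi_0$, where $\xi_0>0$, and is constant for large $|\xi|$. Using~\eqref{eq:mult} with $m(\xi)=\eta(\xi)|\xi|^{n-1}(i\xi)^{n'}(r/2R)^{|\xi|}$, we obtain
\begin{equation}\label{eq:band}
\Big|(r\partial_r)^n\partial_\theta^{n'}\sum_j\eta(\lambda_j)c_jr^{\lambda_j}V_j(\theta)\Big|\le C|\log r|^4r^{\xi_0},\qquad r\le R,\quad n+n'\le3 .
\end{equation}

Choose a smooth even $\zeta$ that equals $1$ for $|\xi|\le5/4$ and $0$ for $|\xi|\ge3/2$. Define
\[
u_z=\sum_j\zeta(\lambda_j)c_jr^{\lambda_j}\Theta_j,\qquad\psi_z=\sum_j\zeta(\lambda_j)c_jr^{\lambda_j}a\Theta_j'/\lambda_j .
\]
Item~(\ref{it:reg}) follows from~\eqref{eq:band} with $\eta=1-\zeta$ and the bound on $u_p$. If $\lambda>1/2$, then all $\lambda_j>1/2$. We may then alter $\zeta$ to vanish for $|\xi|\le1/3$ without changing $u_z$, and~\eqref{eq:band} gives the bound on $u_z$ in item~(\ref{it:mild}). The bound on $\psi_z$ follows from $\curl\psi_z=-a\nabla u_z$. If $\lambda\le1/2$, then by~\eqref{eq:spectrum} only the exponent $\lambda$ occurs in $u_z$, which gives the form in item~(\ref{it:sing}). Finally, \eqref{eq:mult} with $m=\zeta$ yields $|I_z|(2R)^\lambda|\Psi'|\le C$, so $|I_z|\le C$ by~\eqref{eq:modebounds}.
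\end{proof}

Let $\chi_z$ be a fixed smooth cutoff that equals one on $B_{R/2}(z)$ and is supported in $B_R(z)$. Lemma~\ref{lem:L1} and Proposition~\ref{prop:split} give
\begin{equation}\label{eq:global}
\begin{gathered}
q=q^{\rm reg}+\sum_z\curl(\chi_z\psi_z),\qquad u=u^{\rm reg}+\sum_z\chi_zu_z,\\
\|q^{\rm reg}\|_{H^1(\om_i)}+\|q^{\rm reg}\|_{L_\infty}\le C,\qquad\|\nabla u^{\rm reg}\|_{H^1(\om_i)}\le C\amax .
\end{gathered}
\end{equation}
In particular $|q|\le C/r$, where $r$ is the distance to the nearest cross-point, and
\begin{equation}\label{eq:ball}
\Big|\,\|q\|_{B_\rho(z)}-\frac{|I_z|\rho^{\lambda_z}}{\sqrt{2\lambda_z}}\Big|\le C\rho^{1/4},\qquad\rho\le R .
\end{equation}

\subsection{The current through a contact}\label{ssec:contact}
A \emph{contact} is an unordered pair of diagonally opposite cells at a cross-point $z$. We label them $\om_1,\om_3$ and write
\begin{equation}\label{eq:polar}
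(t_1,t_3)=\epsilon(\cos\phi,\sin\phi),\qquad b=a_2+a_4 .
\end{equation}
Let $\alpha'$ collect the resistivities of all other cells. Since $\tan(\pi\lambda/2)\le2\lambda$ for $\lambda\le1/2$, formula~\eqref{eq:tan} shows that
\begin{equation}\label{eq:lamlow}
\lambda\ge\tfrac12\epsilon\sqrt b\qquad\text{if }\lambda\le\tfrac12\text{ and }\alpha_1\alpha_3\le\alpha_2\alpha_4 .
\end{equation}

As $\epsilon\to0$ with $\alpha'$ fixed, $u$ converges in $H^1_0$ to a limit $u^0$; see \cite[Lemma~2.1]{CDDS}. This limit is the Galerkin solution in the subspace of functions whose gradient vanishes on $\om_1\cup\om_3$. Put $\omega=\om\setminus(\bar\om_1\cup\bar\om_3)$. If one of the two cells floats, say $\om_1$, choose $\varphi:\om\to[0,1]$ that is Lipschitz away from $z$ and satisfies
\begin{equation}\label{eq:varphi}
\varphi=1\text{ on }\om_1,\qquad\varphi=0\text{ on }\om_3\cup\partial\om,\qquad\varphi\text{ is affine in }\theta\text{ on each quadrant of }B_R .
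\end{equation}
The \emph{contact current} is
\[
J=J(\alpha')=\int_\om\varphi-\int_\omega a\nabla u^0\cdot\nabla\varphi .
\]
It is the total current that must leave $\om_1$ through the point $z$. If both cells are grounded, set $J=0$. Finally, let $U\in H^1_0(\om)$ solve $-\Delta U=1$, and let $U_*$ be its value at the center of $\om$.

\begin{lemma}\label{lem:limit}
Fix a contact, $\alpha'>0$, and $\phi$ with $\sin2\phi\ne0$. Let $\epsilon\to0$.
\begin{enumerate}
\item\label{it:lim} We have $\lambda/\epsilon\to2\sqrt b/\pi$ and $I_z^2\to4J^2/\pi$.
\item\label{it:pos} If exactly one of the two cells is grounded, then $J\ge k^{-2}$.
\item\label{it:k2} If $k=2$, then $I_z^2/\lambda^2\to4\pi U_*^2\cos^22\phi$. In this case also $|I_z|\le C\lambda$ for all $\alpha>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The limit of $\lambda/\epsilon$ follows from~\eqref{eq:tan}. By \eqref{eq:mode} and~\eqref{eq:modebounds}, $\Psi'=O(\lambda^2)$ on quadrants $2$ and $4$, and $\Psi''=O(\lambda^2)$ on every quadrant. Since $\Psi'$ has mean zero, the normalization gives, after a choice of sign,
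\begin{equation}\label{eq:slopes}
\Psi'\to\pi^{-1/2},\ 0,\ -\pi^{-1/2},\ 0\qquad\text{uniformly on quadrants }1,2,3,4 .
\end{equation}

\emph{The case where $\om_1$ floats.} For fixed $\alpha$ we have $q\in L_p$ for some $p>2$, while $\varphi\in W_0^{1,p'}$. Hence $\int_\om\varphi=-\int_\omega q\cdot\nabla\varphi$. Write $q=q'+1_{B_R}\curl\psi_z$. Then $q'$ is uniformly bounded on $B_R$. It converges to $-a\nabla u^0$ in $L_2(\omega)$, because $\|\curl\psi_z\|^2_{\omega\cap B_R}=O(\lambda)$. Consequently $\int_\omega q'\cdot\nabla\varphi\to-\int_\omega a\nabla u^0\cdot\nabla\varphi$. On the other hand,
\[
\int_{B_R}\curl\psi_z\cdot\nabla\varphi=I_zR^\lambda\int_0^{2\pi}\Psi'\varphi\,d\theta=\tfrac12\sqrt\pi\,I_z+o(1).
\]
Thus $\frac12\sqrt\pi\,I_z\to-J$, which is item~(\ref{it:lim}) in this case.

The bound on $q'$ also shows that $u^0$ is Lipschitz near $z$. If $\om_3$ is grounded, then $u^0$ therefore vanishes on both cells. Since $u^0\ge0$, testing its equation with $\varphi\min(u^0/\delta,1)$ and dropping a nonnegative term gives
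\[
\int_\omega\min(u^0/\delta,1)\,a\nabla u^0\cdot\nabla\varphi\le\int_\omega\varphi .
\]
Letting $\delta\to0$ yields $J\ge|\om_1|$, which is item~(\ref{it:pos}).

\emph{The case where both cells are grounded.} By Proposition~\ref{prop:split} and~\eqref{eq:mode}, for $\lambda\le1/2$,
\begin{equation}\label{eq:pot}
\big|a_iu-a_iu(z)+\lambda^{-1}I_zr^\lambda\Psi'\big|\le Cr\qquad\text{on }\om_i\cap B_R .
\end{equation}
On a grounded cell, Lemma~\ref{lem:L1} and Friedrichs' inequality give $\|a_iu\|_{L_1(\om_i)}\le C$. Average~\eqref{eq:pot} over quadrants $1$ and $3$. The numbers $a_iu(z)$ have the same sign, while the two limits in~\eqref{eq:slopes} have opposite signs. Hence $I_z/\lambda$ stays bounded and $I_z\to0$. This completes item~(\ref{it:lim}).

\emph{The case $k=2$.} Fold the functions $a_iu|_{\om_i}$ onto $\om_1$ and call the results $v_i$. Test functions symmetric in both midlines of $\om$ show that $\sum v_i=4U$. Thus $a_iu(z)=4U_*a_i/\sum_ja_j\le4U_*$. All cells are grounded, so \eqref{eq:pot} and~\eqref{eq:modebounds} give $|I_z|\le C\lambda$ for all $\alpha$. By~\eqref{eq:ball}, the $v_i$ are then bounded in $H^1(\om_1)$.

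Let $\epsilon\to0$ along a sequence on which the $v_i$ converge weakly and $I_z/\lambda$ tends to a limit $\gamma$. Since $u\to0$ in $H^1(\om_1)$ and $H^1(\om_3)$, both $v_2$ and $v_4$ tend to the solution $U_0\in H_0^1(\om_1)$ of $-\Delta U_0=1$. Take a smooth $w$ on $\om_1$ that vanishes on $\partial\om$ and near $z$. Extend it to a function in $H^1_0(\om)$ that vanishes on $\om_3$, with folded parts $w_2,w_4$ on the other two cells. Test with this extension minus its point reflection in $z$. This gives
\[
(\nabla(v_1-v_3),\nabla w)_{\om_1}+(\nabla(v_2-v_4),\nabla(w_2-w_4))_{\om_1}=0 .
\]
A point has zero capacity, so these $w$ are dense among the functions in $H^1(\om_1)$ that vanish on $\partial\om$. Hence $v_1$ and $v_3$ have the same limit, which must be $2U-U_0$. Pass to the limit in~\eqref{eq:pot} for $i=1$, and then let $r\to0$. We get $2U_*=4U_*\sin^2\phi-\gamma/\sqrt\pi$, so $\gamma=-2\sqrt\pi\,U_*\cos2\phi$.
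\end{proof}

\section{Floors for the error and the risk}\label{sec:floor}

\subsection{The sharp rates}
For a finite-dimensional space $\cl V$ of vector fields, put $\cl E(\cl V)=\E\dist_{L_2}(q,\cl V)^2$. This is the least mean-square error of a flux prediction with values in $\cl V$. Define
\begin{equation}\label{eq:Cstar}
\begin{aligned}
\kappa&=1,&C_*&=\frac{\pi^2}2\sum_{\text{contacts}}g_1(0)g_3(0)\,\E\Big[\frac{J^2}{a_2+a_4}\Big]&&\text{if }k\ge3,\\
\kappa&=3,&C_*&=\frac{\pi^4U_*^2}8\sum_{\text{contacts}}g_1(0)g_3(0)\,\E\Big[\frac1{a_2+a_4}\Big]&&\text{if }k=2 .
\end{aligned}
\end{equation}
Each term uses the labeling of its own contact. The constant is finite because $|J|\le C$. For $k\ge3$ it is positive by Lemma~\ref{lem:limit}(\ref{it:pos}), applied to a corner cell and its diagonal neighbor.

\begin{theorem}\label{thm:floor}
For the model of Section~\ref{sec:model}, the following hold, with $L=\log(1/h)$.
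\begin{enumerate}
\item\label{it:err} Fix $p\ge0$. On quasi-uniform meshes, let $\cl V_h$ be a subspace of $\cl P_p^2$ that contains $\cl P_0^2$ or $\RT$. Then
\[
\lim_{h\to0}L^\kappa\,\cl E(\cl V_h)=C_* .
\]
\item\label{it:risk} On the same meshes, for the FOSLS loss and for the DPG loss with fixed $s\ge1$,
\[
cL^{-\kappa-4}\le\LL_h^*\le CL^{-\kappa-4}\qquad\text{for all small }h .
\]
\item\label{it:graded} Let $k\ge3$ and $0<\theta_0\le\pi/4$. Consider all aligned conforming meshes with angles at least $\theta_0$, and all degree distributions $(p_K)$. Let $\cl E_N$ be the infimum of $\cl E(\cl V)$ over the resulting spaces $\cl V=\prod_K\cl P_{p_K}(K)^2$ of dimension at most $N$. Then $c/N\le\cl E_N\le C/N$ for all large $N$.
\end{enumerate}
\end{theorem}

We comment on the meaning of these statements before proving them. For $k\ge3$, item~(\ref{it:err}) says that halving the mean-square error asymptotically requires squaring the mesh size. The cause is the event that two diagonal cells have resistivity of order $L^{-2}$. Its probability is of order $L^{-2}$, and on it a part of $\|q\|^2$ of order $L$ lies within distance $h$ of the contact. The factor $g_1(0)g_3(0)$ is very small when $\sigma^2\ll\bar\alpha_1+\bar\alpha_3$, so for concentrated laws the floor appears only on very fine meshes.

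Items~(\ref{it:err}) and~(\ref{it:risk}) together limit what the risk can certify. If the risk of a surrogate is within a fixed factor of $\LL_h^*$, then its mean-square flux error is at least $cL^4$ times that risk. Item~(\ref{it:graded}) excludes exponential convergence in the mean, and indeed any rate better than $1/N$, for $hp$ elements on a parameter-independent shape-regular mesh.

\subsection{Concentration of the flux}
Put $M(\rho)=\E\sum_z\|q\|_{B_\rho(z)}^2$.

\begin{lemma}\label{lem:moment}
For every $n\ge-1$, every cross-point $z$ and all $L\ge1$,
\begin{equation}\label{eq:moment}
\E\big[(1+\amax)^2I_z^2\lambda_z^ne^{-\lambda_zL}\big]\le C_nL^{-\kappa-n-1}.
\end{equation}
Moreover, $\E\|q\|^2<\infty$, and $\log^\kappa(1/\rho)\,M(\rho)\to C_*$ as $\rho\to0$.
\end{lemma}

\begin{proof}
At each cross-point, the events $\{\alpha_1\alpha_3<\alpha_2\alpha_4\}$ belonging to its two contacts partition the parameter space up to a null set. We work on one of them. Let $x\le1/2$. By~\eqref{eq:lamlow}, $\lambda\le x$ implies $\epsilon^2\le4x^2/b\le4x^2\alpha_2$. Then $\amax$ is determined by $\alpha'$, and $(t_1,t_3)$ lies in a disc of area at most $4\pi x^2\alpha_2$. Therefore
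\[
\E\big[(1+\amax)^21_{\{\lambda\le x\}}\big]\le Cx^2 .
\]
Also $I_z^2\le C\lambda^{\kappa-1}$, by Proposition~\ref{prop:split} and Lemma~\ref{lem:limit}(\ref{it:k2}). Summing over dyadic ranges of $\lambda$ gives~\eqref{eq:moment}. The case $n=-1$, together with \eqref{eq:ball} and Lemma~\ref{lem:L1}, shows that $\E\|q\|^2<\infty$.

Now let $\rho=e^{-L}$. By~\eqref{eq:ball}, we may replace $\|q\|^2_{B_\rho(z)}$ by $I_z^2e^{-2\lambda L}/(2\lambda)$ when computing the limit. Substitute $\epsilon=y/L$ in~\eqref{eq:polar}. The contribution of one contact to $L^\kappa M(\rho)$ becomes
\[
\E_{\alpha'}\int_0^{2\pi}\!\!\int_0^\infty1_{\{\alpha_1\alpha_3<\alpha_2\alpha_4\}}\frac{L^{\kappa-1}I_z^2}{2\lambda L}\,e^{-2\lambda L}g_1(t_1)g_3(t_3)\,y\,dy\,d\phi .
\]
The integrand vanishes unless $\lambda\le1/2$. By~\eqref{eq:lamlow} it is at most $Cb^{-1/2}e^{-y\sqrt b/2}$. This majorant is integrable, since $\E[1/b]\le\E\alpha_2<\infty$.

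By Lemma~\ref{lem:limit}, $\lambda L\to\gamma y$ with $\gamma=2\sqrt b/\pi$. Apart from the factor $g_1(0)g_3(0)$, the inner double integral therefore tends to
\begin{align*}
2\pi\cdot\frac{4J^2}\pi\int_0^\infty\frac{e^{-2\gamma y}}{2\gamma}\,dy&=\frac{\pi^2J^2}{2b}&&(k\ge3),\\
\pi\cdot4\pi U_*^2\int_0^\infty\frac{\gamma y^2}2e^{-2\gamma y}\,dy&=\frac{\pi^4U_*^2}{8b}&&(k=2).
\end{align*}
Dominated convergence completes the proof.
\end{proof}

\subsection{Proof of the rates}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Let $\varPi$ be the $L_2$ projection onto piecewise polynomials of degrees $p_K\le p$ on a shape-regular mesh with smallest element diameter $h_{\min}$. Markov's inequality implies $\|v\|_{L_\infty(K)}^2\le C(p+1)^4|K|^{-1}\|v\|_K^2$ for polynomials $v$ of degree at most $p$. Moreover, $\|\varPi q\|_K^2\le\|q\|_{L_1(K)}\|\varPi q\|_{L_\infty(K)}$, and $\|q\|_{L_1(K)}\le Ch_K$ because $|q|\le C/r$. Hence $|\varPi q|\le C(p+1)^4/h_{\min}$. This gives, for $\rho\le R$,
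\begin{align}
\|q-\varPi q\|_{B_\rho(z)}&\ge\|q\|_{B_\rho(z)}-C(p+1)^4\rho/h_{\min},\label{eq:lowpt}\\
\big(\E\|q-\varPi q\|^2\big)^{1/2}&\ge M(\rho)^{1/2}-C(p+1)^4\rho/h_{\min}.\label{eq:lowE}
\end{align}

\emph{Lower bound in item~(\ref{it:err}):} Take $\rho=h^{1+\delta}$ in~\eqref{eq:lowE}. Lemma~\ref{lem:moment} gives $\liminf L^\kappa\cl E(\cl V_h)\ge C_*(1+\delta)^{-\kappa}$ for every $\delta>0$.

\emph{Lower bound in item~(\ref{it:risk}):} Choose a contact that involves a corner cell. Fix $\alpha'$, $y>0$ and $\phi$ with $\sin4\phi\ne0$, and let $\epsilon=y/L$. Use~\eqref{eq:lowpt} with $\rho=h^2$, together with~\eqref{eq:ball} and Lemma~\ref{lem:limit}. For fixed $p$ we obtain
\begin{equation}\label{eq:pointwise}
\liminf_{h\to0}L^{\kappa-2}\dist_{L_2}(q,\cl P_p^2)^2>0 .
\end{equation}
For small $h$, $L^2\amin$ is a positive constant and $\amax$ is fixed. Lemma~\ref{lem:loss}(\ref{it:stab}) thus gives $\liminf L^{\kappa+2}\min\Lf>0$. By Lemma~\ref{lem:loss}(\ref{it:low}), the same holds for $\min\Ld_s$. In the variables $(y,\phi)$, the law of $(t_1,t_3)$ is $L^{-2}g_1g_3\,y\,dy\,d\phi$. Fatou's lemma now yields $\liminf L^{\kappa+4}\LL_h^*>0$.

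\emph{Upper bounds in items~(\ref{it:err}) and~(\ref{it:risk}):} One construction gives both. Fix $0<\delta<1/4$, on which the constants may now depend. Put $\rho_1=h^{1-\delta}$ and $\rho_2=h^{1-2\delta}$, and let $h$ be so small that $\rho_2<R/2$. Choose a smooth $\eta(r)\in[0,1]$ with
\[
\eta=0\text{ for }r\le\rho_1,\qquad\eta=1\text{ for }r\ge\rho_2,\qquad|(r\partial_r)^l\eta|\le CL^{-l}\quad(l\le3).
\]
Define $(q^\sharp,u^\sharp)$ by replacing $(\psi_z,u_z)$ in~\eqref{eq:global} with
\[
\psi_z^\sharp=\eta\psi_z,\qquad
u_z^\sharp=\begin{cases}\eta u_z,&\lambda>1/2,\\ I_z\lambda^{-1}\Theta\;r\partial_r(\eta r^\lambda),&\lambda\le1/2 .\end{cases}
\]
Then $\dive q^\sharp=1$, and $\alpha q^\sharp+\nabla u^\sharp$ vanishes outside the annuli $\rho_1<r<\rho_2$. On an annulus with $\lambda>1/2$, its squared norm is at most $C\amax^2\rho_2^{1/2}$. If $\lambda\le1/2$, then by~\eqref{eq:mode} its angular component is zero and its radial component is
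\[
I_z\,\lambda^{-1}\Theta\;r^{\lambda-1}\big[(r\partial_r)^2\eta+2\lambda\,r\partial_r\eta\big].
\]
By~\eqref{eq:modebounds} and $\rho_2^{2\lambda}\le e^{-\lambda L}$, the squared norm is then at most $C\amax^2I_z^2e^{-\lambda L}(L^{-3}+\lambda^2L^{-1})$. Hence~\eqref{eq:moment} gives
\begin{equation}\label{eq:res}
\E\|F-A_\alpha(q^\sharp,u^\sharp)\|^2\le CL^{-\kappa-4}.
\end{equation}
Near $z$ we have $q-q^\sharp=(1-\eta)\curl\psi_z-\psi_z\curl\eta$. The first term has norm at most $\|q\|_{B_{\rho_2}(z)}+C\rho_2$. The second has squared norm at most $CI_z^2e^{-\lambda L}/L+C\rho_2^{1/2}$, whose expectation is $O(L^{-\kappa-2})$. Therefore
\begin{equation}\label{eq:fluxup}
\limsup_{h\to0}L^\kappa\,\E\|q-q^\sharp\|^2\le C_*(1-2\delta)^{-\kappa}.
\end{equation}

On each cell, $\|q^\sharp\|_{H^1}\le C/\rho_1$ and $\|\nabla u^\sharp\|_{H^1}\le C\amax/\rho_1$. The canonical interpolant $\tilde\w=(\tilde q,\tilde u)\in\RT\times\cl U_1$ of $(q^\sharp,u^\sharp)$ thus satisfies $\dive\tilde q=1$ and
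\[
\|q^\sharp-\tilde q\|+\|q^\sharp-\varPi_0\tilde q\|\le Ch^\delta,\qquad
\|\nabla(u^\sharp-\tilde u)\|+\|\tilde\w-\varPi_0\tilde\w\|\le C(1+\amax)h^\delta .
\]
In mean square, these terms decay faster than every power of $1/L$. So~\eqref{eq:fluxup}, with $\delta\to0$, completes item~(\ref{it:err}). Likewise~\eqref{eq:res} completes item~(\ref{it:risk}), where for DPG we take $\w_0=\varPi_0\tilde\w$ and use Lemma~\ref{lem:loss}(\ref{it:up}).

\emph{Proof of item~(\ref{it:graded}):} A space of dimension at most $N$ has at most $N$ elements, and $p_K+1\le N$. Elements that share an edge have comparable diameters, and some element has diameter at least $N^{-1/2}$. Hence $h_{\min}\ge c_0^N$ for some $c_0=c_0(\theta_0)\in(0,1)$. Taking $\rho=c_0^NN^{-5}$ in~\eqref{eq:lowE} gives $\cl E_N^{1/2}\ge cN^{-1/2}-C/N$.

For the upper bound, let $n$ be large, let $r$ be the distance to the nearest cross-point, and put
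\[
\bar r=\max(r,e^{-n}),\qquad\Lambda=\log(e/\bar r),\qquad\mathsf h=\min\{n^{-1/2},\ \bar r(\Lambda/n)^{1/3}\}.
\]
The function $\mathsf h$ is Lipschitz uniformly in $n$. Local bisection therefore gives an aligned conforming mesh of right isosceles triangles with $h_K$ comparable to $\mathsf h$ on each $K$. Its number of elements is at most
\[
C\int_\om\mathsf h^{-2}\le Cn+C\int_1^{n+1}(n/\Lambda)^{2/3}\,d\Lambda\le Cn .
\]
Use degree one. On the elements that meet a disc $B_{e^{-n}}(z)$, approximate $q$ by zero. This costs at most $M(Ce^{-n})\le C/n$. On the other elements, $q^{\rm reg}$ costs at most $C\max\mathsf h^2\le C/n$. For the singular parts, Proposition~\ref{prop:split} and~\eqref{eq:moment} give $\E|\nabla^2\curl(\chi_z\psi_z)|^2\le Cr^{-6}\Lambda^{-2}$. Their cost is thus at most
\[
C\int_{r>e^{-n}}\mathsf h^4r^{-6}\Lambda^{-2}\le Cn^{-4/3}\int_1^{n+1}\Lambda^{-2/3}\,d\Lambda\le C/n .
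\]
Choosing $n$ proportional to $N$ finishes the proof.
\end{proof}

\begin{remark}
Estimate~\eqref{eq:pointwise} does not involve the law of $\alpha$. Suppose instead that the $\alpha_i$ are independent, nondegenerate and log-normal. For $1\le y\le2$ and $\pi/16\le\phi\le\pi/8$, the density of $(\sqrt{\alpha_1},\sqrt{\alpha_3})$ at $L^{-1}y(\cos\phi,\sin\phi)$ is at least $\exp(-C\log^2L)$. Fatou's lemma then gives $\cl E(\cl P_p^2)\ge\exp(-C(\log\log(1/h))^2)$ for small $h$. So no algebraic rate holds on quasi-uniform meshes for that law either.
\end{remark}

\section{Divergence of the risk minimizers}\label{sec:div}

\subsection{The result}
The prediction constructed in the last proof has nearly optimal error, and its risk has the optimal order. The prediction with the smallest risk behaves very differently. Let $q_h(\alpha)$ be the flux of $\x_h(\alpha)$. In the DPG case, ``flux'' may mean either the interior variable $q_0$ or the extension $\tilde q$ of the interface variable.

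\begin{theorem}\label{thm:div}
Consider the model of Section~\ref{sec:model} with $k\ge4$. There is an $h_0>0$, depending only on $k$ and on the shape-regularity and quasi-uniformity constants, such that the following hold for $h\le h_0$. They hold for the FOSLS loss and for the DPG loss with any fixed $s\ge1$.
\begin{enumerate}
\item\label{it:tail} We have $\liminf_{x\to\infty}x^{3/2}\mu\{\|q_h\|>x\}>0$. In particular,
\[
\E\|q-q_h\|^2=\infty,\qquad\text{although}\quad\E\|q\|^2<\infty .
\]
\item\label{it:seq} Let $\w_n$ be surrogates on this mesh, with fluxes $q_n$. If $\LL(\w_n)\to\LL_h^*$, then $\E\|q-q_n\|^2\to\infty$.
\end{enumerate}
\end{theorem}

The idea is as follows. Suppose two adjacent cells have resistivities $\epsilon^2\beta_-$ and $\epsilon^2\beta_+$. A circulating flux $\epsilon^{-2}\curl\psi$ inside them changes the residual by $\beta\curl\psi$, which is of order one. The minimizer will use such a flux unless the limiting residual is orthogonal to this change. To exclude orthogonality on an arbitrary mesh, we use that it is a linear condition on $\beta$. If it held for all positive $\beta$, it would also hold for $\beta_-=-\beta_+$. For that choice the transmission problem on two mirror-image cells has nontrivial solutions, a fact familiar from sign-changing coefficients~\cite{BCC}. One of them cancels the current through a neighboring contact. This lowers the discrete residual by a power of $h$, contradicting orthogonality.

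\subsection{A degenerate configuration}
Index the cells by column and row. Let $G$, $D_-$ and $D_+$ be the cells $(1,1)$, $(2,2)$ and $(3,2)$. Let $D$ be the open rectangle formed by $D_-$ and $D_+$. Since $k\ge4$, we have $\bar D\subset\om$. The closures of $G$ and $D$ meet only at $z=(1/k,1/k)$, and $\omega=\om\setminus(\bar G\cup\bar D)$ is connected. Put
\[
\alpha^0=1_\omega,\qquad\beta^*=1_{D_+}-1_{D_-}.
\]

\begin{lemma}\label{lem:gap}
With constants depending only on $k$ and the mesh constants, the following hold.
\begin{enumerate}
\item\label{it:gaplow} Every $\tilde\w\in\RT\times\cl U_1$ satisfies $\|F-A_{\alpha^0}\tilde\w\|^2\ge ch^{2/3}$.
\item\label{it:gapup} There exist $\tilde\w\in\RT\times\cl U_1$ and $\psi_h\in\cl U_1$, with $\psi_h=0$ outside $D$, such that
\[
\|F-A_{\alpha^0}\tilde\w-(\beta^*\curl\psi_h,0)\|^2\le Ch,\qquad\|\tilde\w-\varPi_0\tilde\w\|\le Ch .
\]
\end{enumerate}
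\end{lemma}

\begin{proof}
\emph{Proof of item~(\ref{it:gaplow}):} Let $\varphi$ be as in~\eqref{eq:varphi}, with $D,G$ in place of $\om_1,\om_3$. Let $\varPhi$ be the bounded harmonic function in $\omega$ with boundary values $1$ on $\partial D\setminus\{z\}$ and $0$ on $\partial\omega\setminus\partial D$. Extend it by $1$ to $D$ and by $0$ to $G$. Then $0\le\varPhi\le1$. In each of the two quadrants of $\omega$ at $z$, the function $\varPhi-\varphi$ is bounded, harmonic and zero on both sides. By reflection it is smooth up to $z$. Away from $z$ the boundary values are locally constant, and $\varPhi$ is in $H^1$. Hence $\varPhi\in W_0^{1,3/2}(\om)$, and $(\nabla\varPhi,\nabla v)=0$ for all $v\in W_0^{1,3}(\omega)$.

Write $\tilde\w=(\tilde q,\tilde u)$ and $A_{\alpha^0}\tilde\w-F=(e_1,e_2)$. Integration by parts gives
\begin{equation}\label{eq:dual}
|D|\le\int_\om\varPhi=-(e_2,\varPhi)-(e_1,\nabla\varPhi)_\omega+(\nabla\tilde u,\nabla\varPhi)_\omega .
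\end{equation}
On $G\cup D$ we have $\nabla\tilde u=e_1$. The function $\tilde u$ vanishes on $\partial G\cap\partial\om$ and is continuous at $z$, and the $W^{1,3}$ norm controls point values. Thus
\[
\|\tilde u\|_{W^{1,3}(G)}+\|\tilde u\|_{W^{1,3}(D)}\le C\|e_1\|_{L_3}.
\]
Extend these two restrictions boundedly to $w_G,w_D\in W_0^{1,3}(\om)$, and put $w=\varphi w_D+(1-\varphi)w_G$. Since $w_D-w_G$ vanishes at $z$, Hardy's inequality bounds $(w_D-w_G)/r$ in $L_3$ by $C\|w_D-w_G\|_{W^{1,3}}$. Hence $\|w\|_{W^{1,3}}\le C\|e_1\|_{L_3}$.

The continuous function $\tilde u-w$ vanishes outside $\omega$, so it belongs to $W_0^{1,3}(\omega)$. We may therefore replace $\tilde u$ by $w$ in~\eqref{eq:dual}. With an inverse inequality, we conclude that
\[
|D|\le C\|e_2\|+C\|e_1\|_{L_3}\le Ch^{-1/3}(\|e_1\|+\|e_2\|).
\]

\emph{Proof of item~(\ref{it:gapup}):} Identify points with complex numbers. On $D_-$, define real functions $u^1$ and $\psi$ by
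\[
u^1+i\psi=\big(\cosh(\pi k(x-z))-1\big)^2 .
\]
Extend both to $D_+$ by even reflection. The hyperbolic cosine is real on the left, lower and upper sides of $D_-$. Hence $\psi=0$ and $u^1\ge0$ on $\partial D$, and $u^1(z)=0$. The Cauchy--Riemann equations change sign under the reflection, so
\begin{equation}\label{eq:resonance}
\beta^*\curl\psi+\nabla u^1=0\qquad\text{in }D .
\end{equation}
Extend $\psi$ by zero. Extend $u^1$ by zero to $G$ and $\partial\om$, and harmonically to $\omega$. Let $u^0\in H_0^1(\omega)$ solve $-\Delta u^0=1$, and extend it by zero.

We use the following corner regularity result \cite[Chapters~4 and~5]{Grisvard}. An $H^1$ solution of the Dirichlet problem with bounded Laplacian and continuous, piecewise smooth boundary data lies in $W^{2,p}$ near a corner of opening $\vartheta$, provided $1<p<2$ and $2-2/p<\pi/\vartheta$. Treating the two quadrants at $z$ separately, all openings of $\omega$ are at most $3\pi/2$. So $u^0,u^1\in W^{2,4/3}(\omega)$.

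By the maximum principle, $u^1>0$ in $\omega$. The total flux of $-\nabla u^1|_\omega$ out of $D$ equals its flux out of $\omega$ through $\partial\omega\setminus\partial D$. The latter is positive by Hopf's lemma. We can therefore choose $\gamma\in\R$ such that, for $u^*=u^0+\gamma u^1$, the field $q^*=-\nabla u^*|_\omega$ has total flux $|D|$ out of $D$.

On $\omega$, let $\tilde q$ be the Raviart--Thomas interpolant of $q^*$. It has divergence one and the same total flux out of $D$. That is the compatibility condition for extending it into $D$ as a Raviart--Thomas field of divergence one. It extends into $G$ in the same way, because the normal components on $\partial\om$ are free. Let $\tilde u$ and $\psi_h$ be the nodal interpolants of $u^*$ and $\gamma\psi$. Scaling gives, on each element $K\subset\omega$,
\[
\|q^*-\tilde q\|_K+\|\nabla(u^*-\tilde u)\|_K\le Ch^{1/2}|u^*|_{W^{2,4/3}(K)} .
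\]
Summation yields $\|\tilde q+\nabla\tilde u\|_\omega\le Ch^{1/2}$. On $D$, equation~\eqref{eq:resonance} and cellwise smoothness give $\|\beta^*\curl\psi_h+\nabla\tilde u\|_D\le Ch$. On $G$ the residual is zero. This proves the first estimate. The second follows from Lemma~\ref{lem:loss}(\ref{it:up}), since $\dive\tilde q=1$ and $\|\nabla\tilde u\|\le C$.
\end{proof}

\subsection{Blow-up of the discrete flux}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
We use the form~\eqref{eq:abstract} and put $m(\alpha)=\min_\w\cl L_\alpha(\w)$ for $\alpha\ge0$. For a vector field $v$, let $\iota v\in\cl Y_h'$ be the functional $(\tau,\nu)\mapsto(v,\tau)$. Let $q_\w$ denote the component $\tilde q$ of a FOSLS trial function, or the component $q_0$ of a DPG trial function. In both cases,
\begin{equation}\label{eq:affine}
\cl B_{\alpha+\beta}\w=\cl B_\alpha\w+\iota(\beta q_\w).
\end{equation}

\emph{Step 1: The limiting residual is not orthogonal.} Let $v_h=\curl\psi_h$, with $\psi_h$ from Lemma~\ref{lem:gap}. We claim that, for $h\le h_0$,
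\begin{equation}\label{eq:strict}
\min_\w\|\ell-\cl B_{\alpha^0}\w-\iota(\beta^*v_h)\|_{\alpha^0,*}^2<m(\alpha^0).
\end{equation}
For FOSLS, the left side is at most $Ch$ and the right side is at least $ch^{2/3}$. For DPG, take $\w_0=\varPi_0\tilde\w$ and apply the Cauchy--Schwarz inequality in~\eqref{eq:dpg}. This bounds the left side by $Cs^2h$. The right side is at least $s^2(ch^{2/3}-h^2)/3$ by Lemma~\ref{lem:loss}(\ref{it:low}). Thus~\eqref{eq:strict} holds with $h_0$ independent of $s\ge1$. From now on, the mesh and $s$ are fixed.

Let $\alpha'$ range over the parameters that vanish on $G\cup D$ and are positive on $\omega$. Let $\w'$ minimize $\cl L_{\alpha'}$. The minimal residual $\cl R_{\alpha'}=\ell-\cl B_{\alpha'}\w'$ is the component of $\ell$ orthogonal to the range of $\cl B_{\alpha'}$. By Lemma~\ref{lem:loss}(\ref{it:ker}), the kernel of $\cl B_{\alpha'}$ does not depend on $\alpha'$. So the rank is constant, and $\cl R_{\alpha'}$ is continuous in $\alpha'$.

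Identify $\beta\in\R^3$ with a cellwise constant function supported on $G\cup D_-\cup D_+$, and consider the linear functional
\[
\Lambda_{\alpha'}(\beta)=\big(\cl R_{\alpha'},\iota(\beta v_h)\big)_{\alpha',*}.
\]
If $\Lambda_{\alpha^0}(\beta^*)$ were zero, then $\cl R_{\alpha^0}$ would be orthogonal both to the range of $\cl B_{\alpha^0}$ and to $\iota(\beta^*v_h)$. That contradicts~\eqref{eq:strict}. Hence $\Lambda_{\alpha'}$ is a nonzero functional for all $\alpha'$ in a neighborhood $\cl O$ of $\alpha^0$.

\emph{Step 2: A pole.} Fix $\alpha'\in\cl O$ and $\beta\in(0,\infty)^3$ with $\Lambda_{\alpha'}(\beta)\ne0$. Put $\alpha=\alpha'+\epsilon^2\beta$. The field $v_h$ is piecewise constant, divergence free, and zero outside $D$. Let $\z$ be the trial function with $\tilde\w=(v_h,0)$ and, for DPG, $\w_0=\tilde\w$. Then $\cl B_{\alpha'}\z=0$. By~\eqref{eq:affine}, for each $\gamma\in\R$,
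\[
\ell-\cl B_\alpha(\w'+\gamma\epsilon^{-2}\z)=\cl R_{\alpha'}-\gamma\,\iota(\beta v_h)-\epsilon^2\iota(\beta q_{\w'}).
\]
Since the norms depend continuously on $\alpha$, it follows that
\begin{equation}\label{eq:drop}
\limsup_{\epsilon\to0}m(\alpha)\le\min_\gamma\|\cl R_{\alpha'}-\gamma\,\iota(\beta v_h)\|_{\alpha',*}^2<m(\alpha').
\end{equation}
On the other hand, \eqref{eq:affine} applied to $\w=\x_h(\alpha)$ gives
\[
m(\alpha')^{1/2}\le\|\ell-\cl B_{\alpha'}\w\|_{\alpha',*}\le(1+o(1))\,m(\alpha)^{1/2}+s\epsilon^2\max_i\beta_i\,\|q_\w\|,
\]
where $s=1$ for FOSLS. Comparing this with~\eqref{eq:drop}, we obtain
\begin{equation}\label{eq:pole}
\liminf_{\epsilon\to0}\epsilon^2\|q_h(\alpha'+\epsilon^2\beta)\|>0 .
\end{equation}
For DPG we have shown this for the interior flux. It also holds for the interface flux, by Lemma~\ref{lem:loss}(\ref{it:flux}) and $m(\alpha)\le s^2$.

\emph{Proof of item~(\ref{it:tail}):} Write the three normal variables of $G,D_-,D_+$ as $\epsilon\xi$, with $\xi$ on the unit sphere of $\R^3$, so that $\beta_i=\xi_i^2$. For $\alpha'\in\cl O$, the expression $\Lambda_{\alpha'}(\beta)$ is a nonzero quadratic form in $\xi$. Thus~\eqref{eq:pole} holds for almost every $\xi$. For such $(\alpha',\xi)$ there is a $\delta>0$ such that, for all large $x$, we have $\|q_h\|>x$ whenever $0<\epsilon<\delta x^{-1/2}$. The volume element is $\epsilon^2d\epsilon\,d\xi$, the Gaussian density is positive at the origin, and $\cl O$ has positive probability. Fatou's lemma gives the tail bound. It implies $\E\|q_h\|^2=\infty$, while $\E\|q\|^2<\infty$ by Lemma~\ref{lem:moment}.

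\emph{Proof of item~(\ref{it:seq}):} The nonnegative functions $\cl L_\alpha(\w_n(\alpha))-m(\alpha)$ tend to zero in $L_1(\mu)$. So every subsequence has a further subsequence along which they tend to zero almost surely. For $\alpha>0$ the loss is a strictly convex quadratic function on a finite-dimensional space. Hence $\w_n(\alpha)\to\x_h(\alpha)$ almost surely along that subsequence. By Fatou's lemma and item~(\ref{it:tail}), $\E\|q-q_n\|^2\to\infty$ along it, and therefore along the whole sequence.
\end{proof}

\end{document}
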